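# The size of linear formulations for min-max and min-max regret matching in planar graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a constant number of scenarios, the min-max and min-max regret versions of perfect matching in planar graphs are solvable in pseudo-polynomial time. We ask whether the convex hull of their optimal solutions also has a linear formulation of pseudo-polynomial size, auxiliary variables being allowed. The answer is no. With two scenarios and costs in $\{0,1\}$, there are planar bipartite graphs with $n$ vertices and maximum degree three that need $2^{\Omega(\sqrt n)}$ inequalities, and the order of the exponent is optimal. The same lower bound holds for exact matching, for which it was known in terms of the number of edges, but only for nonplanar graphs. On our instances, any single relaxation that approximates all 0–1 objectives within a factor $\gamma$ has size $2^{\Omega(\sqrt n/\gamma^2)}$. Mixed-integer formulations of polynomial size need $\Omega(\sqrt n/\log n)$ integer variables. No complexity assumption is used.

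**Keywords:** min-max, min-max regret, exact matching, planar graph, extended formulation.

## 1 Introduction

Uncertain costs in a combinatorial problem are often described by a list of scenarios. The min-max version asks for a solution whose largest cost over the list is as small as possible. The min-max regret version does the same after subtracting, in each scenario, the optimal cost of that scenario. Both are usually NP-hard already for two scenarios [11].

For a constant number of scenarios, the first pseudo-polynomial algorithms were dynamic programs. Such an algorithm often gives more than a solution. Its transition graph yields a linear program of comparable size that describes the convex hull of all optimal solutions [12]. This is the case, for instance, for shortest path in acyclic digraphs. One can then optimize a further criterion over these solutions, or use them within a larger model.

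Aissi, Bazgan and Vanderpooten [1] took a different approach, reducing both versions to the exact version of the problem. With the algebraic algorithm of Barahona and Pulleyblank [4], this solves min-max (regret) perfect matching in planar graphs in pseudo-polynomial time. It provides no linear program, and we ask whether one of pseudo-polynomial size exists. There is reason to expect one, since Barahona [3] gave a polynomial-size formulation of planar perfect matching itself.

The known lower bounds do not answer this question. Rothvoss [15] proved that the perfect matching polytope of the complete graph needs exponentially many inequalities. His result has been extended to approximate formulations [6], to mixed-integer formulations [7] and, in a recent preprint, to semidefinite formulations [13]. The closest work is that of Jia, Svensson and Yuan [10]. They prove the bound $2^{\Omega(\sqrt m)}$, where $m$ is the number of edges, for exact matching in the complete bipartite graph with a red and a blue copy of each edge. All these graphs are far from planar, and perfect matching admits no planarizing gadget [9].

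We show that the bound $2^{\Omega(\sqrt m)}$ already holds for planar bipartite graphs of maximum degree three, both for the exact version and for the min-max (regret) versions with two 0–1 scenarios. For planar graphs the order of this exponent is optimal. On the same instances, every polynomial-size relaxation that is fixed before the objective is known loses a factor $n^{1/4-o(1)}$ on some 0–1 objective. Yet the method of [1] minimizes every such objective over the optimal solutions in polynomial time.

Several ingredients come from earlier work. The valid inequalities are those of [10]. Comparing pairs with few and with more violations follows [15] and Göös, Jain and Watson [8], who also cancel two violations along a path. The entropy argument adapts that of Bar-Yossef, Jayram, Kumar and Sivakumar [2], and we build matchings from Thurston's height functions [16]. What is new is the replacement of the symmetry of a complete graph by five families of noncrossing paths around a polygon, together with a family of planar matchings that can be switched along these paths.

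Section 2 gives the definitions. In Section 3 we bound the nonnegative rank of a matrix associated with the square grid. We deduce the results on linear formulations in Section 4 and extend them to mixed-integer formulations in Section 5.

## 2 Preliminaries

An instance $I$ consists of a graph with $n$ vertices and $m$ edges, and a set $S$ of $k$ scenarios. Scenario $s$ has a cost vector $c^s\in\mathbb N^m$, and $M$ denotes the largest cost. Let $X\neq\emptyset$ be the set of incidence vectors of perfect matchings. Put $val(x,s)=c^sx$ and $val^*_s=\min_{x\in X}val(x,s)$. The problems MIN-MAX PERFECT MATCHING and MIN-MAX REGRET PERFECT MATCHING are
$$\min_{x\in X}\max_{s\in S}val(x,s)\qquad\text{and}\qquad \min_{x\in X}\max_{s\in S}\,\bigl(val(x,s)-val^*_s\bigr).$$
We write $P(I)$ for the convex hull of the optimal solutions of the version considered.

A *relaxation* of a polyhedron $P$ is a polyhedron $Q$, in variables $(x,y)$, whose projection on $x$ contains $P$. Its *size* is its number of inequalities; equations are not counted. It is a *formulation* if the projection equals $P$. For a 0–1 polytope $P$ and $\gamma\ge1$, the relaxation has *gap at most* $\gamma$ if
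$$\min_{(x,y)\in Q}cx\ \ge\ \frac1\gamma\,\min_{x\in P}cx\qquad\text{for all }c\in\{0,1\}^m .$$
A formulation has gap at most 1. A relaxation of $P(I)$ may depend on the graph and the scenarios in any way, but not on $c$.

The *nonnegative rank* $\mathrm{rk}_+(D)$ of a matrix $D$ is the least number of nonnegative rank-one matrices with sum $D$. We use one direction of Yannakakis' theorem [17].

**Lemma 1.** *Let $Q$ be a nonempty polyhedron of size $r$. Let $\pi_a$ be points of $Q$, and let $f_h$ be affine functions that are nonnegative on $Q$. Then the matrix $(f_h(\pi_a))_{a,h}$ has nonnegative rank at most $r+1$.*

*Proof.* By Farkas' lemma, each $f_h$ agrees on $Q$ with a nonnegative combination of the $r$ slacks and the constant 1. ∎

Consider now a bipartite graph with vertex set $V$. Let $W$ be one of its two colour classes, whose vertices we call *white*. We identify subsets of $V$ with vectors over $\mathbb F_2$.

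A *signed matching* is a pair $a=(\mu,\sigma)$, where $\mu$ is a perfect matching and $\sigma\in\mathbb F_2^W$ has odd weight. A *labeling* is a vector $h\in\mathbb F_2^V$ of even weight. Writing $\mu(w)$ for the partner of $w$, the set of *defects* is
$$Z(a,h)=\{w\in W:\ \sigma(w)+h(w)+h(\mu(w))=1\}.$$
Summing over $W$ shows that $|Z(a,h)|$ is odd. For $0<\rho\le1$ we therefore have a nonnegative matrix
$$D_\rho(a,h)=|Z(a,h)|-\rho .$$

Three facts follow directly from the definition.

- **(D1)** Given $\mu$, $h$ and an odd set $Z\subseteq W$, exactly one signed matching $a=(\mu,\sigma)$ has $Z(a,h)=Z$.
- **(D2)** Adding to $h$ a vertex set that is a union of edges of $\mu$ does not change the defects.
- **(D3)** Adding to $h$ a pair $\{w,w'\}$ of white vertices replaces $Z(a,h)$ by $Z(a,h)\triangle\{w,w'\}$.

## 3 A rank bound for grid graphs

This section proves the result from which all our lower bounds follow.

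**Theorem 1.** *There is a constant $\delta>0$ with the following property. Let $\ell\ge1$ be an integer, $N=768\ell+321$ and $0<\rho\le1$. Then the matrix $D_\rho$ of the $2N\times2N$ grid graph satisfies*
$$\ln \mathrm{rk}_+(D_\rho)\ \ge\ \delta\rho^2\ell .$$

We place five defects at five corners of a random polygon. The two defects at the ends of a side can be removed by changing either the signed matching or the labeling along that side. Once they are removed, the side is one of $\ell$ indistinguishable parallel paths, and a short factorization cannot be sensitive to most of them. This leads to a contradiction because five is odd. We make no attempt to optimize constants.

### 3.1 Matchings and routes

Represent the vertices of the grid graph by the unit squares of $[-N,N]^2$. Each edge crosses the unit segment shared by two squares. Distances are taken in the maximum norm.

For $p\in\mathbb Z^2$, let $\chi(p)$ be $0,1,2,3$ when $p$ is congruent modulo 2 to $(0,0),(1,0),(1,1),(0,1)$, respectively. Direct each unit segment so that $\chi$ increases by 1 modulo 4. The boundary of every unit square is then a directed cycle.

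A *cell* is a point $\kappa\in\{-4\ell-1,\dots,4\ell+1\}^2$. Its nine *blocks* are the points $f\in3\kappa+\{-1,0,1\}^2$, numbered $0,\dots,8$ in a fixed way. Block $f$ occupies the square $\square_f=64f+[-32,32]^2$, so a cell occupies a square of side 192. Two cells, or two blocks, are *adjacent* if their squares share a side.

A *state* $\theta$ assigns an element of $\mathbb Z_9$ to each cell. Let $\Theta$ be the additive group of states. If $f$ is block number $b$ of cell $\kappa$, let $H_\theta(f)\in\{0,\dots,8\}$ be the residue of $\theta(\kappa)+b$. For a lattice point $p$, define
$$\varphi_\theta(p)=\max\Bigl\{0,\ \max_f\bigl(4H_\theta(f)-\operatorname{dist}(p,\square_f)\bigr)\Bigr\}.$$
Blocks at distance at least 32 from $p$ can be omitted from this maximum. Let $\eta_\theta(p)$ be the least integer that is at least $\varphi_\theta(p)$ and congruent to $\chi(p)$ modulo 4.

Along a directed segment, $\varphi_\theta$ changes by at most 1. Hence $\eta_\theta$ changes by at most 4, and the change is congruent to 1 modulo 4. It is therefore $+1$ or $-3$. The changes around a unit square sum to zero, so exactly one of its sides has change $-3$.

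On the boundary of $[-N,N]^2$ we have $\varphi_\theta=0$ and $\eta_\theta=\chi$. The function $\chi$ drops by 3 only on vertical segments of even abscissa, and $N$ is odd. So no boundary segment has change $-3$. Pairing the squares across the segments of change $-3$ thus gives a perfect matching $\mu_\theta$.

An edge belongs to $\mu_\theta\triangle\mu_{\theta'}$ exactly when $\eta_{\theta'}-\eta_\theta$ takes different values at the ends of the segment it crosses. This symmetric difference is a union of vertex-disjoint alternating cycles.

A *port* is a pair $(\kappa,e)$, where $e=(\pm1,0)$ and both $\kappa$ and $\kappa+e$ are cells. Put
$$p_j=192\kappa+(96+j)e .$$
The *terminal* of the port is the white end of the edge crossing $p_2p_3$. The port is *ready* in $\theta$ if
$$H_\theta(3\kappa+e)=H_\theta(3\kappa+2e)=0 .$$
This condition prescribes the values $\theta(\kappa)$ and $\theta(\kappa+e)$.

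A *route* $R$ is a horizontal, vertical or L-shaped path of cells, whose two ends and possible bend lie in $(2\mathbb Z)^2\cap[-4\ell,4\ell]^2$. At each end $\kappa$ it carries a port $(\kappa,e)$ with $\kappa+e\notin R$. We write $\theta+R$ for the state obtained by adding 1 on all cells of $R$. The *territory* $V_R$ is the set of unit squares having a corner at distance less than 32 from a block of $R$.

**Lemma 2.**

*(a) Disjoint routes have disjoint territories. Every edge of $\mu_\theta\triangle\mu_{\theta+R}$ has both ends in $V_R$.*

*(b) If both ports of $R$ are ready in $\theta$, their terminals lie on the same cycle of $\mu_\theta\triangle\mu_{\theta+R}$.*

*Proof.* Put $\Delta=\eta_{\theta+R}-\eta_\theta$.

(a) Ends and bends have even coordinates. Cells of disjoint routes are therefore at distance at least 2, and their squares at distance at least 192. Moreover, $\Delta$ vanishes at distance at least 32 from the blocks of $R$. Both assertions follow.

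(b) First consider one ready port $(\kappa,e)$. The point $p_{-32}$ is the centre of block $3\kappa+e$, and $p_{96}$ is the centre of cell $\kappa+e$.

For $|j|\le32$, only the blocks $3\kappa+e$ and $3\kappa+2e$ matter at $p_j$. Thus $\varphi_\theta(p_j)=0$, while $\varphi_{\theta+R}(p_j)$ is 4 for $j\le0$ and $\max\{0,4-j\}$ for $j\ge0$. Also $\chi(p_j)=j\bmod2$. For $32\le j\le96$, every block of $R$ is at distance at least 32 from $p_j$. Consequently
$$\Delta(p_j)=4\quad(-32\le j\le2),\qquad \Delta(p_j)=0\quad(3\le j\le96).$$
The same holds for the points $p'_j$ of the other port.

We claim that a lattice path with $\Delta=4$ joins $p_2$ to $p_2'$. Call a block of $R$ *rising* if $H_\theta\ne8$ on it. Each cell of $R$ has exactly one block that is not rising, and its other eight blocks are connected under adjacency. Two adjacent cells of $R$ meet in three pairs of blocks, and at least one pair consists of rising blocks. Hence the rising blocks are connected. They include the block $3\kappa+e$ of each port.

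On the segment joining the centres of two adjacent rising blocks, only those two blocks matter, and one of their two terms is nonnegative. Both terms increase by 4 when $R$ is added. So $\varphi$ and $\eta$ increase by 4 along the segment, which proves the claim.

Next, a lattice path with $\Delta=0$ joins $p_3$ to $p_3'$. Indeed, the cells outside $R$ are connected, and $\Delta$ vanishes on the segment joining the centres of two adjacent such cells.

Let $C$ be the cycle of $\mu_\theta\triangle\mu_{\theta+R}$ that crosses $p_2p_3$. Drawn through the centres of the unit squares, it is a simple closed curve separating $p_2$ from $p_3$. Neither of the two paths crosses $C$, because $\Delta$ is constant on each. Thus $C$ separates $p_2'$ from $p_3'$, and so it contains the edge crossing $p_2'p_3'$. ∎

### 3.2 Five families of routes

Indices $i$ are taken modulo 5. For $t\in\{1,\dots,\ell\}^5$, define five corners:
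$$\kappa_1=2(-t_1,-t_2),\qquad \kappa_2=2(\ell+t_3,-t_2),\qquad \kappa_3=2(\ell+t_3,t_4),$$
$$\kappa_4=2(t_4,\ell+t_5),\qquad \kappa_5=2(-t_1,\ell+t_5).$$
Put $e_1=e_5=(-1,0)$ and $e_2=e_3=e_4=(1,0)$. Let $w_i$ be the terminal of the port $(\kappa_i,e_i)$. It depends only on $t_i$ and $t_{i+1}$, and the five terminals are distinct.

The *side* $R_i$ is the route from $\kappa_{i-1}$ to $\kappa_i$ with these ports. All sides are straight except $R_4$, which bends at $2(t_4,t_4)$.

For $1\le\tau\le\ell$, let $R_{i,\tau}$ be side $i$ of the polygon obtained by replacing $t_i$ with $\tau$. Thus $R_i=R_{i,t_i}$. We call $R_{i,\tau}$ an *outer route* if $\tau>t_i$; see Figure 1.

```
     . . . . . . .
    κ5-----R5-----κ4
  . |             | .
  . |             | .
  . R1            | . . . . . . .
  . |             +------R4------κ3
  . |                            |  .
  . |                            R3 .
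  . |                            |  .
    κ1------------R2-------------κ2
     . . . . . . . . . . . . . . .
```
*Figure 1: The five sides, with one outer route (dotted) for each.*

**Lemma 3.** *The outer routes are pairwise disjoint, and they are disjoint from the five sides. The sides $R_i$ and $R_{i+2}$ are disjoint.*

*Proof.* Divide all coordinates by 2. For fixed $i$, the routes $R_{i,\tau}$ are pairwise disjoint. For $i=4$ this holds because $\min(x,y)=\tau$ on $R_{4,\tau}$. The routes with $\tau\ge t_i$ lie in the following regions.

| $i$ | range of $x$ | range of $y$ |
|---|---|---|
| 1 | $x\le-t_1$ | $-t_2\le y\le\ell+t_5$ |
| 2 | $-t_1\le x\le\ell+t_3$ | $y\le-t_2$ |
| 3 | $x\ge\ell+t_3$ | $-t_2\le y\le t_4$ |
| 4 | $t_4\le x\le\ell+t_3$ | $t_4\le y\le\ell+t_5$ |
| 5 | $-t_1\le x\le t_4$ | $y\ge\ell+t_5$ |

Nonconsecutive regions are disjoint. Regions $i$ and $i+1$ meet only at the corner $\kappa_i$. This corner lies on $R_i$ and $R_{i+1}$, and hence on no other route of these two families. ∎

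### 3.3 Two inequalities

Let $\Omega$ be a finite set. For $F:\Omega\to\mathbb R^r$, let $\|F\|$ be the mean of $|F(\omega)|_1$ over $\Omega$. For a permutation $g$ of $\Omega$, let $E_gF(\omega)$ be the mean of $F$ over the $g$-orbit of $\omega$. Then $\|E_gF\|\le\|F\|$ and $\|F\circ g\|=\|F\|$. If $g$ and $g'$ commute, then $E_g$ commutes with $E_{g'}$ and with composition by $g'$.

**Lemma 4.** *Let $F:\Omega\to\mathbb R_{\ge0}^r$ have constant coordinate sum $\lambda>0$, and let $g_1,\dots,g_\ell$ be permutations of $\Omega$. Put $F^{(\ell)}=F$ and $F^{(\tau-1)}=E_{g_\tau}F^{(\tau)}$. Then*
$$\frac1\ell\sum_{\tau=1}^\ell\bigl\|F^{(\tau)}-F^{(\tau)}\circ g_\tau\bigr\|\ \le\ 2\lambda\sqrt{\frac{2\ln r}{\ell}} .$$

*Proof.* Scale so that $\lambda=1$. Let $\mathcal H_\tau\in[0,\ln r]$ be the mean entropy of the probability vector $F^{(\tau)}(\omega)$.

On each $g_\tau$-orbit, $F^{(\tau-1)}$ is the mean of $F^{(\tau)}$. Hence $\mathcal H_{\tau-1}-\mathcal H_\tau$ is the mean Kullback–Leibler divergence of $F^{(\tau)}(\omega)$ from $F^{(\tau-1)}(\omega)$. By the inequalities of Pinsker and Jensen, it is at least $\frac12\|F^{(\tau)}-F^{(\tau-1)}\|^2$. Summing over $\tau$ and applying Cauchy–Schwarz gives
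$$\sum_\tau\|F^{(\tau)}-F^{(\tau-1)}\|\le\sqrt{2\ell\ln r}.$$
Since $F^{(\tau-1)}$ is invariant under $g_\tau$, we have $\|F^{(\tau)}-F^{(\tau)}\circ g_\tau\|\le2\|F^{(\tau)}-F^{(\tau-1)}\|$. ∎

**Lemma 5.** *For nonnegative reals $\bar u,\bar v$ and $\bar u_i,\bar v_i$ $(i\in\mathbb Z_5)$,*
$$\sum_i\bar u_i\bar v_i-\sum_i\bar u_i\bar v_{i+2}-2\bar u\bar v\ \le\ \sum_i\bigl(|\bar u_i\bar v_i-\bar u\bar v_i|+|\bar u_i\bar v_i-\bar u_i\bar v|\bigr).$$

*Proof.* Put $u_i'=\min(\bar u,\bar u_i)$ and $v_i'=\min(\bar v,\bar v_i)$. Then
$$\bar u_i\bar v_i-u_i'v_i'\le(\bar u_i-u_i')\bar v_i+\bar u_i(\bar v_i-v_i'),$$
and this is at most the $i$-th term on the right of the statement. It therefore suffices to prove
$$\sum_iu_i'v_i'-\sum_iu_i'v_{i+2}'\le2\bar u\bar v .$$
This is clear if $\bar u\bar v=0$. Otherwise put $z_i=u_i'v_i'/(\bar u\bar v)\in[0,1]$. We have $u_i'v_{i+2}'/(\bar u\bar v)\ge z_iz_{i+2}$, so we need only
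$$\sum_iz_i-\sum_iz_iz_{i+2}\le2 .$$
The left side is affine in each variable, so its maximum is attained at a 0–1 point. There it is the number of vertices minus the number of edges of an induced subgraph of a five-cycle, which is at most 2. ∎

### 3.4 Proof of Theorem 1

Let $r=\mathrm{rk}_+(D_\rho)$, and write $D_\rho(a,h)=\langle u(a),v(h)\rangle$ with $u(a),v(h)\in\mathbb R^r_{\ge0}$. Juxtaposition of vectors will denote their coordinatewise product.

Let $\Omega$ be the set of pairs $(\theta,h)$ of a state and a labeling. For an odd set $Z\subseteq W$, let $a(\theta,h,Z)$ be the signed matching given by (D1) for $\mu_\theta$, $h$ and $Z$. Put
$$F_Z(\theta,h)=u\bigl(a(\theta,h,Z)\bigr)\,v(h).$$
The coordinates of $F_Z$ always sum to $|Z|-\rho$.

**Two permutations for each route.** Let $R$ be a route with terminals $w,w'$, in a fixed order. Suppose they lie on one cycle of $\mu_\theta\triangle\mu_{\theta-R}$. Follow this cycle from $w$ to $w'$, starting with the edge of $\mu_\theta$. Let $\beta_R(\theta)$ be the set of vertices visited, including $w$ and excluding $w'$. Both terminals are white, so the path has even length. Therefore
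$$\beta_R(\theta)\text{ is a union of edges of }\mu_\theta,\qquad \beta_R(\theta)\triangle\{w,w'\}\text{ is a union of edges of }\mu_{\theta-R}.\tag{1}$$
Both sets lie in $V_R$. If the terminals are not on one cycle, put $\beta_R(\theta)=\emptyset$. The first half of (1) then still holds.

Define two permutations of $\Omega$:
$$A_R(\theta,h)=(\theta+R,\ h),\qquad B_R(\theta,h)=(\theta,\ h+\beta_R(\theta)).$$
Lemma 2(a) gives the following locality property.

- **(L)** If $R'$ is disjoint from $R$, adding $R'$ to a state changes no matching edge that meets $V_R$. In particular, $\beta_R(\theta+R')=\beta_R(\theta)$.

It follows that permutations belonging to disjoint routes commute.

**The averaging operator.** Choose $t\in\{1,\dots,\ell\}^5$ uniformly. Independently give each pair $(i,\tau)$ a uniform *type*, $A$ or $B$. Let $g_{i,\tau}$ be the permutation of that type belonging to $R_{i,\tau}$. Let $E$ be the product of the operators $E_{g_{i,\tau}}$ over all outer routes. By Lemma 3 these permutations commute, so $E$ averages over the orbits of the group they generate.

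Put $Z=\{w_1,\dots,w_5\}$, $Z_i=Z\setminus\{w_{i-1},w_i\}$ and $G_i=EF_{Z_i}$. We bound from both sides the random quantity
$$\varepsilon=\sum_i\bigl(\|G_i-G_i\circ A_{R_i}\|+\|G_i-G_i\circ B_{R_i}\|\bigr).$$

**Upper bound.** Fix $i$, all the types, and all coordinates of $t$ except $t_i$. Neither $Z_i$ nor the sequence $g_{i,1},\dots,g_{i,\ell}$ depends on $t_i$. Apply Lemma 4 to $F=F_{Z_i}$ and this sequence, with $\lambda=3-\rho$.

When $t_i=\tau$, we have $G_i=E'F^{(\tau)}$, where $E'$ averages over the outer routes of the other four families. These routes depend on $\tau$, but by Lemma 3 they are disjoint from $R_{i,\tau}$. Hence
$$\|G_i-G_i\circ g_{i,\tau}\|=\|E'(F^{(\tau)}-F^{(\tau)}\circ g_{i,\tau})\|\le\|F^{(\tau)}-F^{(\tau)}\circ g_{i,\tau}\|.$$
The expectation of $\|G_i-G_i\circ g_{i,t_i}\|$ is thus at most $6\sqrt{2\ln r/\ell}$.

Given $t$, the function $G_i$ does not depend on the type of $(i,t_i)$. So this expectation is half the expectation of the $i$-th summand of $\varepsilon$. Therefore
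$$\mathbb E\,\varepsilon\le60\sqrt{2\ln r/\ell}.\tag{2}$$

**Lower bound.** Fix $t$ and the types. Consider $\omega=(\theta,h)$ such that all five ports $(\kappa_i,e_i)$ are ready in $\theta$. This prescribes $\theta$ on ten distinct cells, so it holds for a fraction $9^{-10}$ of $\Omega$.

Put $\beta_i=\beta_{R_i}(\theta+R_i)$. By Lemma 2(b) and (1), the set $\beta_i$ is a union of edges of $\mu_{\theta+R_i}$, and $\beta_i\triangle\{w_{i-1},w_i\}$ is a union of edges of $\mu_\theta$.

Let $\Xi\subseteq\Theta$ be the subgroup generated by the outer routes of type $A$. Let $Y$ be the span of the vectors $\beta_R(\theta)$ over the outer routes $R$ of type $B$. Suppose that $\theta'$ is $\theta$ or one of the states $\theta+R_i$. By (L) and Lemma 3, for every function $F$ and every labeling $h'$,
$$EF(\theta',h')=\operatorname*{mean}_{\xi\in\Xi,\ y\in Y}F(\theta'+\xi,\ h'+y).\tag{3}$$
Moreover, each $y\in Y$ is a union of edges of each matching $\mu_{\theta'+\xi}$.

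For $\xi\in\Xi$, define the signed matchings
$$a^\xi=a(\theta+\xi,\,h,\,Z),\qquad a_i^\xi=a(\theta+R_i+\xi,\,h,\,Z_i).$$
Adding $\xi$ changes no matching edge in the territory of a side, and adding $R_i$ changes none in the territory of $R_{i+2}$. So (D2) and (D3) give, for all $\xi\in\Xi$ and $y\in Y$,
$$\begin{aligned}
&Z(a^\xi,h+y)=Z,\\
&Z(a_i^\xi,h+y)=Z(a_i^\xi,h+\beta_i+y)=Z(a^\xi,h+\beta_i+y)=Z_i,\\
&Z(a_i^\xi,h+\beta_{i+2}+y)=Z_i\triangle\{w_{i+1},w_{i+2}\}=\{w_{i+3}\}.
\end{aligned}\tag{4}$$

Define vectors in $\mathbb R_{\ge0}^r$ by
$$\bar u=\operatorname*{mean}_\xi u(a^\xi),\quad \bar u_i=\operatorname*{mean}_\xi u(a_i^\xi),\quad \bar v=\operatorname*{mean}_y v(h+y),\quad \bar v_i=\operatorname*{mean}_y v(h+\beta_i+y).$$
By (4),
$$\langle\bar u,\bar v\rangle=5-\rho,\qquad\langle\bar u_i,\bar v_i\rangle=3-\rho,\qquad\langle\bar u_i,\bar v_{i+2}\rangle=1-\rho .$$
Apply Lemma 5 in each of the $r$ coordinates and add the results. Since $5(3-\rho)-5(1-\rho)-2(5-\rho)=2\rho$, we obtain
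$$2\rho\le\sum_i\bigl(|\bar u_i\bar v_i-\bar u\bar v_i|_1+|\bar u_i\bar v_i-\bar u_i\bar v|_1\bigr).\tag{5}$$

Now put $\omega_i=B_{R_i}A_{R_i}\omega=(\theta+R_i,h+\beta_i)$. By (3), the second line of (4), and the uniqueness in (D1),
$$\bar u_i\bar v_i=G_i(\omega_i),\qquad \bar u\bar v_i=G_i(A_{R_i}^{-1}\omega_i),\qquad \bar u_i\bar v=G_i(B_{R_i}\omega_i).$$
The map $B_{R_i}A_{R_i}$ permutes $\Omega$, and $\|G_i-G_i\circ A_{R_i}^{-1}\|=\|G_i-G_i\circ A_{R_i}\|$. Sum (5) over those $\omega$ whose five ports are ready and divide by $|\Omega|$. This gives $\varepsilon\ge2\rho\cdot9^{-10}$.

Comparing with (2), we conclude that $\ln r\ge\rho^2\ell/(1800\cdot9^{20})$. ∎

## 4 Size of linear formulations

We now realize the matrix $D_\rho$ within an instance with two scenarios.

**Theorem 2.** *There is a constant $\delta'>0$ such that, for every sufficiently large even $n$, there is an instance $I_n$ with the following properties.*

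*(a) Its graph is simple, planar and bipartite, with $n$ vertices and maximum degree three.*

*(b) It has two scenarios with costs in $\{0,1\}$, and its min-max and min-max regret versions coincide.*

*(c) For every $\gamma\ge1$, a relaxation of $P(I_n)$ with size $r$ and gap at most $\gamma$ satisfies $\ln(r+1)\ge\delta'\sqrt n/\gamma^2$.*

*Proof.* Take the grid graph of Theorem 1. It has $\nu=2N^2$ white vertices. Replace each edge by two parallel copies, one red and one blue.

Next replace each vertex, of degree $d$ say, by an uncoloured path $v_1v_1'v_2\dots v_{d-1}'v_d$. Attach its $d$ edges to $v_1,\dots,v_d$ in their cyclic order. The resulting graph is simple, planar and bipartite, and has maximum degree three. In a perfect matching, the primed vertices use $d-1$ of the unprimed ones. Exactly one $v_j$ is matched outside the path, and each choice of $j$ determines the matching inside it. Perfect matchings thus correspond bijectively to those of the doubled grid.

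Finally, add $\nu/2+1$ disjoint four-cycles whose edges are alternately red and blue. The graph now has $\Theta(\ell^2)$ vertices. Take $\ell$ as large as possible so that this number is at most $n$, and add isolated uncoloured edges to reach $n$ vertices. Then $\ell=\Theta(\sqrt n)$.

Scenario $s_1$ counts red edges and scenario $s_2$ counts blue edges. Both have optimal value zero, which gives (b).

Every perfect matching has $2\nu+2$ coloured edges, so its maximum cost is at least $\nu+1$. Equality holds exactly when it has $\nu+1$ red edges. The four-cycles can contribute any even number of red edges from 0 to $\nu+2$, and no odd number. Since $\nu$ is even, a perfect matching of the doubled grid extends to an optimal solution if and only if it has an odd number of red edges. These are exactly the signed matchings $a=(\mu,\sigma)$, where $\sigma(w)=1$ means that the edge at $w$ is red. Fix one optimal extension $x_a$ of each.

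For a labeling $h$, define $c^h\in\{0,1\}^m$ as follows. For each grid edge $wb$, give cost 1 to its red copy if $h(w)+h(b)=0$, and to its blue copy otherwise. All other edges have cost 0. Then
$$c^hx_a=|Z(a,h)|\le\nu,\qquad\text{and}\qquad c^hx\ge1\ \text{ for all }x\in P(I_n).\tag{6}$$

On a relaxation with gap at most $\gamma$, the function $c^hx-1/\gamma$ is therefore nonnegative. Its value at a point projecting to $x_a$ is $D_{1/\gamma}(a,h)$. Lemma 1 and Theorem 1 give $\ln(r+1)\ge\delta\ell/\gamma^2$, which proves (c). ∎

In particular, relaxations of $P(I_n)$ of polynomial size have gap $\Omega(n^{1/4}/\sqrt{\log n})$. On the other hand, any $c\in\{0,1\}^m$ can be minimized over $P(I_n)$ in polynomial time. One treats $c$ as a third scenario and tests the value vectors $(\nu+1,\nu+1,\alpha)$, for $\alpha=0,\dots,m$, by the method of [1].

The bound also applies to other natural polyhedra attached to the problem.

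**Corollary 1.** *For the instances $I_n$, every formulation of each of the following polyhedra has size $2^{\Omega(\sqrt n)}$:*

- *the exact matching polytope $\operatorname{conv}\{x\in X: val(x,s_1)=\nu+1\}$;*
- *the budgeted matching polytope $\operatorname{conv}\{x\in X: val(x,s_1)\le\nu+1\}$;*
- *the hull $\operatorname{conv}\{(x,v): x\in X,\ v\ge val(x,s_1),\ v\ge val(x,s_2)\}$ of the usual integer program for the min-max (regret) version.*

*Proof.* The first is $P(I_n)$. Adding the equation $val(x,s_1)=\nu+1$ to a formulation of the second, or $v=\nu+1$ to a formulation of the third, gives a formulation of $P(I_n)$ of the same size. ∎

The standard translation of dynamic programs into flows [12] gives an upper bound of the same order in the exponent.

**Theorem 3.** *If the graph of $I$ has pathwidth $p$, then in either version $P(I)$ has a formulation of size $O(m2^p(nM+1)^k)$.*

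*Proof.* Order the edges by the first bag containing them in a path decomposition of width $p$. Let $C_j$ be the set of vertices incident both with one of the first $j$ edges and with a later edge. Then $|C_j|\le p+1$.

Build a layered digraph. A node of layer $j$ records the covered vertices of $C_j$ and the vector in $\{0,\dots,nM\}^k$ of costs accumulated so far. Its at most two outgoing arcs take or skip the next edge. An arc is omitted if it covers a vertex twice, leaves a vertex uncovered after its last edge, or leaves the range of costs. Join to a sink those nodes of the last layer whose cost vector is optimal for the version considered.

The paths from the empty initial node to the sink correspond to the optimal solutions. The polytope of unit flows has these paths as its vertices and has one inequality per arc. The vector $x$ is a linear function of the flow. ∎

**Corollary 2.** *Fix $k\ge2$, and consider either version with at most $k$ scenarios.*

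*(a) Over planar instances with $n$ vertices and $M\le2^{\sqrt n}$, the worst-case size of a smallest formulation of $P(I)$ is $2^{\Theta(\sqrt n)}$.*

*(b) The instances on a minor-closed class of graphs have formulations of $P(I)$ of size polynomial in $n$ and $M$ if and only if the class has bounded treewidth.*

*Proof.* Planar graphs have pathwidth $O(\sqrt n)$, and graphs of bounded treewidth have pathwidth $O(\log n)$ [5]. Theorem 3 gives both upper bounds. A minor-closed class of unbounded treewidth contains every planar graph [14], so Theorem 2 gives both lower bounds. ∎

## 5 Extension to mixed-integer formulations

The optimal solutions of $I_n$ are bipartite perfect matchings subject to a single additional equation. One might hope that a few integer variables would absorb this equation. We show that they do not.

A *mixed-integer formulation* of $P$ with $q$ integer variables is a polyhedron $Q$ in variables $(x,y,z)$ such that
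$$P=\operatorname{conv}\{x:\ (x,y,z)\in Q\text{ for some }y\text{ and some }z\in\mathbb Z^q\}.$$
The principle of deriving such bounds from bounds on approximate formulations is due to Cevallos, Weltge and Zenklusen [7]. We give a direct argument.

**Theorem 4.** *If $P(I_n)$ has a mixed-integer formulation with $r$ inequalities and $q\ge1$ integer variables, then*
$$(r+1)(nq)^q\ge2^{\Omega(\sqrt n)}.$$
*In particular, $r=2^{o(\sqrt n)}$ implies $q=\Omega(\sqrt n/\log n)$.*

*Proof.* Each $x_a$ is a vertex of $P(I_n)$, so it is the projection of a point $\pi_a\in Q$ with integral $z$-part. Partition the signed matchings according to this $z$-part modulo $nq$. There are at most $(nq)^q$ classes.

Fix a class. Among its points choose $\pi_0,\dots,\pi_d$, with $d\le q$, whose $z$-parts $z_0,\dots,z_d$ affinely span all $z$-parts of the class. Let $Q'$ be obtained from $Q$ by requiring $z$ to lie in this affine span. Then $Q'$ has size at most $r$ and contains all points $\pi_a$ of the class.

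We claim that $c^hx\ge1/2$ on $Q'$ for every labeling $h$. Take $\pi=(x,y,z)\in Q'$ and write $z=z_0+\sum_{j=1}^d\lambda_j(z_j-z_0)$. For $1\le j\le d$, choose $\alpha_j\in[0,1/(nq))$ such that $(1-1/n)\lambda_j+\alpha_j$ is an integer multiple of $1/(nq)$. Put $\alpha_0=1/n-\sum_{j\ge1}\alpha_j\ge0$. The convex combination
$$(1-1/n)\,\pi+\sum_{j=0}^d\alpha_j\pi_j$$
lies in $Q$. Its $z$-part is
$$z_0+\sum_{j=1}^d\bigl((1-1/n)\lambda_j+\alpha_j\bigr)(z_j-z_0),$$
which is integral because $nq$ divides every coordinate of $z_j-z_0$. Its $x$-part therefore lies in $P(I_n)$. By (6),
$$1\le(1-1/n)\,c^hx+\nu/n .$$
Since $\nu\le n/2$, the claim follows.

By Lemma 1, the rows of $D_{1/2}$ belonging to one class have nonnegative rank at most $r+1$. Hence $\mathrm{rk}_+(D_{1/2})\le(r+1)(nq)^q$, and Theorem 1 gives the first assertion. The second follows by taking logarithms, since either $q>n$ or $q\ln(nq)\le2q\ln n$. ∎
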